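# On the Number of Measurements for Uniform Recovery of Linearly Mixed Sparse Sources With and Without Feedback

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the mixing model for the multiple measurement vector (MMV) problem, the solution matrix is $X=SA$, where $S$ has $L$ independent $r$-sparse columns of length $N$ and $A$ is unknown and invertible. The known condition for recovering every such matrix requires $(L+1)r$ measurements. This paper determines how far that number can be reduced, for $r\ge2$. With a fixed measurement matrix and sufficiently large $N$, exactly $L+r+\lfloor L(r-1)/\ell\rfloor$ measurements are needed to keep the rank of the error below $\ell\le L$. With two rounds of measurements, fewer than $(\sqrt L+\sqrt r)^2$ recover every $X$ exactly. For each $t\ge2$ and sufficiently large $N$, the best deterministic $t$-round scheme uses
$$L+\sqrt{\tfrac{2t}{t-1}\,L(r-1)}$$
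measurements, up to an additive error of $4r$. Two rounds with $O(L+r\log N)$ measurements also give uniform recovery in noise, with error proportional to the condition number of $A$. The results concern the number of measurements, and the decoders are not claimed to be efficient.

**INDEX TERMS** Multiple measurement vectors, sparse source separation, spark, adaptive sensing, lower bounds.

## I. INTRODUCTION

The MMV problem asks for a matrix $X\in\mathbb R^{N\times L}$ given
$$Y=\Phi X,\qquad \Phi\in\mathbb R^{M\times N}.$$
Each row of $\Phi$ counts as one measurement. The classical theory assumes that $X$ has few nonzero rows [3]–[5]. Fouladi and Balasingham [1], following [2], assume instead that $X=SA$, where the $i$th column of $S$ has $r_i$ nonzero elements and the mixing matrix $A$ is unknown. The solution is then unique if
$$\max_i r_i+\sum_{i=1}^L r_i<\mathrm{Spark}(\Phi),\tag{1}$$
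where the spark is the size of a smallest dependent set of columns.

When all $r_i=r$, condition (1) requires $M\ge(L+1)r$, whereas $2r$ measurements suffice for known $A$. The guarantees in [1] that use no estimate of $A$ likewise depend on the union of the supports, which can have size $Lr$. All these guarantees are *uniform*: they hold for every choice of amplitudes and mixing. We ask whether a uniform guarantee must pay the product $Lr$.

### A. FIXED MEASUREMENTS

To our knowledge, (1) is the best published uniform uniqueness condition for this model. Known mixing is treated in [6]. Testing candidates against the column space of $Y$ is the principle of the rank-aware methods [4], [5], and it is used here too.

Our upper bounds rest on a dimension count, a standard method for generic injectivity [7]. Intersections of a fixed subspace with subspaces spanned by sparse vectors were studied by Paturi and Pudlák [8] in connection with matrix rigidity; see also [9].

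### B. ADAPTIVE MEASUREMENTS

In adaptive sensing, later rows of $\Phi$ may depend on earlier observations. For deterministic recovery over symmetric convex classes, this reduces the worst-case error by at most a factor of two [10]. Gains and lower bounds are known for randomized approximate sparse recovery [11], [12], and for batches of unmixed vectors with unequal sparsities [13]. These works do not cover unknown mixing.

In the classical MMV model with $Lr$ nonzero rows, even an adaptive scheme that knows the support needs $Lr$ measurements. The gains below are therefore due to the mixing structure.

### C. CONTRIBUTION

We first show that $(L+1)r$ cannot be improved for a fixed matrix when $N\ge(L+1)r$. For large $N$, it is the endpoint of an exact tradeoff between the number of measurements and the rank of the error.

The main result is that feedback replaces the product by a sum. Let $M_t$ be the optimal number of measurements of a deterministic $t$-round scheme. For $r,t\ge2$ and sufficiently large $N$,
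$$-4r\ \le\ M_t-L-\sqrt{\tfrac{2t}{t-1}L(r-1)}\ <\ r.\tag{2}$$
When $L/r\to\infty$, this identifies the second-order term with its constant, for every number of rounds. The upper bound holds for all $N$. For unlimited rounds, we determine the optimum within $O(r)$ for all $N$. We also treat the regime $r\gg L$ and prove stability in noise.

Section II formulates the problem and treats one round. Section III gives the algorithms, and Section IV states the guarantees and lower bounds. Section V evaluates the bounds.

*Notations:*

- $\Sigma$ is the set of vectors in $\mathbb R^N$ with at most $r$ nonzero elements. Throughout, $2\le r\le N$ and $1\le L\le N$.
- $\mathrm{Col}$ and $\mathrm{Ker}$ denote column space and kernel. $\mathbb R^I$ is the coordinate subspace on the index set $I$, and $[K]=\{1,\dots,K\}$.
- $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\kappa(A)=\|A\|\|A^{-1}\|$.
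- $\gamma_t=2t/(t-1)$ for $t\ge2$, and $\gamma_\infty=2$.

## II. PROBLEM FORMULATION

*Definition 1:* A subspace is *sparsely spanned* if it is spanned by vectors of $\Sigma$. The model $\mathcal X$ consists of the matrices $X\in\mathbb R^{N\times L}$ of rank $L$ with sparsely spanned column space. Equivalently, $X=SA$, where $A$ is invertible and $S$ has linearly independent columns in $\Sigma$.

*Definition 2:* In round $j$, a *scheme* chooses a real matrix $\Psi_j$ as a function of the earlier observations and receives $\Psi_jX$. We write $\Phi_j$ for the stack of $\Psi_1,\dots,\Psi_j$, and $Y_j=\Phi_jX$. The number $M_t$ is the least $M$ for which some scheme with $t$ rounds, and at most $M$ rows in total, determines every $X\in\mathcal X$. Rounds may be empty, and their sizes may be chosen adaptively. $M_\infty$ allows any number of rounds.

Given $Y=\Phi X$, define the *candidate space* and the *ambiguity space* by
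$$E=\mathrm{span}\{s\in\Sigma:\Phi s\in\mathrm{Col}(Y)\},\qquad Z=E\cap\mathrm{Ker}(\Phi).\tag{3}$$
Since $\Phi S=YA^{-1}$, we have
$$\mathrm{Col}(X)\subseteq E,\qquad \Phi E=\mathrm{Col}(Y).\tag{4}$$
Thus the difference of any two solutions has its columns in $Z$. The next lemma limits the ambiguity that can survive a sequence of measurements.

*Lemma 1:* Let $\Psi_j$ have $k_j$ rows, and put $\Phi_0=0$ and $\rho_0=0$. For almost every $(\Psi_1,\dots,\Psi_t)$, the following holds. Let $E_1\supseteq\dots\supseteq E_t$ be any sparsely spanned subspaces, and put $\rho_j=\dim\Phi_jE_j$ and $z_j=\dim E_j-\rho_j$. If $\dim\Phi_{j-1}E_j=\rho_{j-1}$ for all $j$, then
$$\sum_{j=1}^t z_j(k_j-\rho_j+\rho_{j-1})\le(r-1)\dim E_1.\tag{5}$$

*Proof:* See Appendix A. □

*Theorem 1:* Let $1\le\ell\le L$ and $M^*=L+r+\lfloor L(r-1)/\ell\rfloor$.

1. If $M\ge M^*$, then for almost every $\Phi\in\mathbb R^{M\times N}$, all $X,X'\in\mathcal X$ with $\Phi X=\Phi X'$ satisfy $\mathrm{Rank}(X-X')<\ell$.
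2. If $M<M^*$ and $N$ is sufficiently large in terms of $L$ and $r$, no $\Phi$ has this property. For full-spark $\Phi$, it is enough that $N\ge M^*+\ell-1$.
3. $M_1=(L+1)r$ whenever $N\ge(L+1)r$.

*Proof:* See Appendix B. □

Tolerating an error of rank one thus nearly halves the requirement when $L$ and $r$ are large. A second round can remove a low-rank ambiguity cheaply.

## III. ALGORITHMS

### A. NOISELESS MEASUREMENTS

Fix an invertible $G\in\mathbb R^{N\times N}$ and integers $m_1,\dots,m_t\ge0$. The scheme in Table 1 measures only rows of $G$. It can therefore produce only finitely many matrices, so Lemma 1 remains applicable despite the adaptive choices.

**TABLE 1.** The $t$-round scheme.

> 1. Measure the first $\min\{N,\,L+r-1+m_1\}$ rows of $G$. Set $j=1$.
> 2. Compute $E_j$ and $Z_j$ from $\Phi_j$ and $Y_j$ by (3).
> 3. If $Z_j=\{0\}$, return the unique $X$ with columns in $E_j$ and $\Phi_jX=Y_j$. Otherwise, if $j=t$, report failure.
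> 4. Measure $\min\{m_{j+1},\dim Z_j\}$ rows of $G$ whose restrictions to $Z_j$ are linearly independent. Increase $j$ and go to step 2.

The rows in step 4 exist because $G$ is invertible. They are new because the earlier rows vanish on $Z_j$. Step 2 solves $\binom Nr$ linear systems, one for each support.

### B. NOISY MEASUREMENTS

With noise, the candidate space is replaced by a subspace $E$ satisfying
$$\mathrm{dist}(s,E)\le8\,\mathrm{dist}(\Phi s,\mathrm{Col}(Y_1))\quad\text{for all }s\in\Sigma.\tag{6}$$
Theorem 6 shows that a small such subspace exists. We do not give an efficient way to find it.

**TABLE 2.** The stable two-round scheme.

> 1. Observe $Y_1=\Phi X+\Delta_1$.
> 2. Choose $E$ satisfying (6) with $\dim E<4L$, and an orthonormal basis matrix $Q$ of $E$.
> 3. Observe $Q^TX+\Delta_2$ and return $\hat X=Q(Q^TX+\Delta_2)$.

## IV. RECOVERY GUARANTEE

### A. SUFFICIENT NUMBER OF MEASUREMENTS

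*Theorem 2:* Suppose that
$$\sum_j m_j+\sum_{i<j}m_im_j>L(r-1).\tag{7}$$
For almost every $G$, the scheme in Table 1 recovers every $X\in\mathcal X$ with at most $L+r-1+\sum_jm_j$ measurements. Consequently, for all $N$ and $2\le t\le\infty$,
$$M_t<L+r+\sqrt{\gamma_tL(r-1)}.$$
The same holds if $\Sigma$ is any finite union of subspaces of dimension at most $r$.

*Proof:* See Appendix C. □

In particular, $M_2<(\sqrt L+\sqrt r)^2$. No assumption is made on the overlaps, amplitudes or conditioning of the sources.

### B. NECESSARY NUMBER OF MEASUREMENTS

The following bounds apply to all deterministic schemes, with arbitrary real rows and unlimited computation. They do not concern randomized schemes that need only succeed with high probability for each fixed $X$.

*Theorem 3:* For $2\le t<\infty$ and $N$ sufficiently large in terms of $L$ and $r$,
$$M_t\ge L+\sqrt{\gamma_tL(r-1)}-4r.$$

*Proof:* See Appendix D. □

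Theorems 2 and 3 give (2). The length required in Theorem 3 comes from a Ramsey-type argument and is very large. The next bound has no such requirement.

*Theorem 4:* Let $q_1,\dots,q_p\in\{0,\dots,r-1\}$ satisfy
$$\sum_{a=1}^p(1+q_1+\dots+q_{a-1})\le L.\tag{8}$$
Then $M_\infty\ge\min\{N,\,L+\sum_aq_a\}$. In particular,
$$M_\infty\ge\min\Big\{N,\ L+\sqrt{2L(r-1)}-\tfrac32(r-1)\Big\}.$$

*Proof:* See Appendix E. □

Hence $M_\infty=\min\{N,L+\sqrt{2L(r-1)}\}+O(r)$ for all $N$.

When $r$ is much larger than $L$, the error term in (2) hides the effect of the number of rounds. The next theorem determines the order of $M_t-r$ in that regime.

*Theorem 5:* Let $L\ge6$, $r\ge9L$, $N\ge Lr$ and $\mu=\min\{L^2,\sqrt{Lr}\}$. Then
$$r+\mu/10\le M_2\le r+3\mu,\qquad r+2L-3\le M_t\le r+4L\quad(3\le t\le\infty).$$

*Proof:* See Appendix F. □

If both $L$ and $r/L$ are large, a third round therefore lowers the order of $M_t-r$, and further rounds do not.

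### C. STABILITY

*Theorem 6:* There is an absolute constant $c_0$ with the following property. Let $1\le\ell\le L$, and let $\Phi$ have independent $\mathcal N(0,1/M)$ entries, where
$$M\ge c_0\big(L+(L/\ell)\,r\log N\big).$$
With probability at least $1-2e^{-M/64}$, both statements below hold.

1. For all $X,X'\in\mathcal X$, the matrix $X-X'$ is within Frobenius distance $4\|\Phi(X-X')\|_F$ of a matrix of rank less than $\ell$.
2. For all $X=SA\in\mathcal X$ and all $\Delta_1,\Delta_2$, step 2 of Table 2 is possible, and
$$\|\hat X-X\|_F\le8\kappa(A)\|\Delta_1\|_F+\|\Delta_2\|_F.$$

*Proof:* See Appendix G. □

With $\ell=L$, the two rounds use $O(L+r\log N)$ measurements in total. The conditioning of $S$ does not enter.

*Remark 1:* If $N\ge Lr$, linear growth in $\kappa(A)$ is unavoidable for a deterministic scheme with fewer than $Lr$ measurements. Answer every measurement by zero. The resulting $\Phi$ has a nonzero kernel vector $Sa$, where $S$ has nonzero columns in $\Sigma$ with disjoint supports. For $A=aa^T+\varepsilon I$, we have $\kappa(A)=O(1/\varepsilon)$. Both $\pm SA$ explain the zero answers with noise $O(\varepsilon)$, and they stay apart as $\varepsilon\to0$.

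## V. RESULTS

Table 3 evaluates the proved bounds for $N\ge(L+1)r$. The one-round values are exact. The next three columns are upper bounds from (7), and the last column comes from (8). The first row has the parameters of the synthetic experiment in [1].

**TABLE 3.** Measurements for exact recovery of every $X\in\mathcal X$.

| $(L,r)$ | One round | Two rounds | Three rounds | Unlimited rounds | Lower bound on $M_\infty$ |
|---|---|---|---|---|---|
| (6, 10) | 70 | 28 | 27 | 25 | 19 |
| (100, 10) | 1010 | 168 | 160 | 151 | 145 |
| (1000, 10) | 10010 | 1197 | 1172 | 1143 | 1137 |

## VI. CONCLUSION

For sources of equal sparsity and length $N\ge(L+1)r$, the count required by (1) is optimal for uniform exact recovery with a fixed matrix. A second round reduces it below $(\sqrt L+\sqrt r)^2$. For long sources and $L\gg r$, further rounds change the second-order term only from about $2\sqrt{L(r-1)}$ to about $\sqrt{2L(r-1)}$. It remains open whether Theorem 3 holds for moderate $N$, and how much of the gain can be kept by a decoder whose running time is polynomial in $N$, $L$ and $r$.

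## APPENDIX A: PROOF OF LEMMA 1

There are finitely many choices of the integers $\rho_j,z_j$. Fix one that violates (5), and put $n_j=\rho_j+z_j$.

A sparse basis of $E_t$ extends successively to sparse bases of $E_{t-1},\dots,E_1$. The chain is therefore described by $n_1$ independent lines in $\Sigma$, the first $n_j$ of which span $E_j$. Such tuples form a semialgebraic set of dimension at most $(r-1)n_1$.

Fix a tuple, and suppose that $\Psi_1,\dots,\Psi_{j-1}$ satisfy the required rank conditions. Then $E_j\cap\mathrm{Ker}(\Phi_{j-1})$ has dimension $n_j-\rho_{j-1}$. On this space, $\Psi_j$ must have rank $\rho_j-\rho_{j-1}$ and nullity $z_j$. Among $k\times d$ matrices, those of rank $\rho$ have codimension $(k-\rho)(d-\rho)$. The admissible $\Psi_j$ thus have codimension at least $z_j(k_j-\rho_j+\rho_{j-1})$.

The dimension of a semialgebraic set is at most that of its projection plus the largest dimension of a fiber [14]. For a fixed tuple, the admissible $(\Psi_1,\dots,\Psi_t)$ therefore have codimension at least the left side of (5). Taking the union over all tuples lowers this bound by at most $(r-1)n_1$. The union has positive codimension, and hence measure zero.

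The proof uses only that $\Sigma$ is a finite union of subspaces of dimension at most $r$.

## APPENDIX B: PROOF OF THEOREM 1

*Part 1.* Apply Lemma 1 with $t=1$ to the space $E$ in (3). Since $\rho_1\le L$, it gives
$$(M-L-r+1)\dim Z\le L(r-1).$$
For $M\ge M^*$, this forces $\dim Z<\ell$.

For the converse, call a matrix of rank $\rho\ge0$ *uniform* if any $\rho$ of its columns are independent.

*Lemma 2:* For all $d,k$ there is $\nu(d,k)$ such that every matrix with rank at most $d$ and at least $\nu(d,k)$ columns has $k$ columns forming a uniform matrix.

*Proof:* Put $\nu(0,k)=k$ and $\nu(d,k)=k+2^k\nu(d-1,k)$. For $d\ge1$, take a maximal set of columns in which every subset of size at most $d$ is independent. If it has at least $k$ elements, we are done. Otherwise, every other column lies in the span of at most $d-1$ of its elements. One of these at most $2^k$ spans contains $\nu(d-1,k)$ columns, and induction applies. □

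*Part 2.* Put $K=M^*+\ell-1$ and $n=L+\ell$. By Lemma 2, or by full spark, restrict $\Phi$ to $K$ columns forming a uniform matrix. Its rank is at most $K-\ell$. Complete a basis of its row space by generic rows to a $(K-\ell)\times K$ matrix whose maximal minors are all nonzero. The kernel $W$ of this matrix lies in $\mathrm{Ker}(\Phi)$, has dimension $\ell$, and projects bijectively onto any $\ell$ coordinates.

Assign $\ell$ distinct indexes of $[n]$ to each $i\in[K]\setminus[n]$, proceeding cyclically through $[n]$. Since
$$\ell(K-n)=\ell\big(r-1+\lfloor L(r-1)/\ell\rfloor\big)\le n(r-1),$$
each index is assigned at most $r-1$ times. On $W$, coordinate $i$ is a linear combination of its assigned coordinates. Hence $W$ lies in the column space $F$ of a matrix $\left[\begin{smallmatrix}I_n\\ H\end{smallmatrix}\right]$ with $r$-sparse columns $s_1,\dots,s_n$.

Choose disjoint $\ell$-sets $J_1,J_2\subset[n]$, and let $U_a=\mathrm{span}\{s_i:i\notin J_a\}$. Vectors in $U_a$ vanish on $J_a$, so $F=U_a\oplus W$. Let $X$ be a basis matrix of $U_1$, and let $X'$ be its projection onto $U_2$ along $W$. Then $X,X'\in\mathcal X$, $\Phi X=\Phi X'$, and
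$$\mathrm{Rank}(X-X')=L-\dim(U_1\cap U_2)=\ell.$$

*Part 3.* The upper bound is part 1 with $\ell=1$. If $M<(L+1)r\le N$, there is a nonzero kernel vector $w=w_0+\dots+w_L$ whose terms are supported on disjoint blocks of size $r$.

If all terms are nonzero, then $[w_1,\dots,w_L]$ and $[w_1-w,w_2,\dots,w_L]$ belong to $\mathcal X$ and have the same measurements. Otherwise $w\in\mathrm{Col}(X)$ for some $X\in\mathcal X$. Adding a small multiple of $w$ to one column of $X$ then gives a second solution.

## APPENDIX C: PROOF OF THEOREM 2

Almost every $G$ is invertible and satisfies Lemma 1 for all of the finitely many ways to select $t$ disjoint blocks of its rows. Fix such a $G$, and suppose that the scheme reports failure on some $X$.

Put $z_j=\dim Z_j$ and $\rho_j=\mathrm{Rank}(Y_j)$. We have $E_{j+1}\subseteq E_j$, so $Z_{j+1}\subseteq Z_j\cap\mathrm{Ker}(\Psi_{j+1})$. Since $z_t\ge1$, every round used its full number of rows, and
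$$z_j\ge1+\sum_{i>j}m_i.\tag{9}$$

By (4), $\Phi_iE_j=\mathrm{Col}(Y_i)$ for $i\le j$. Lemma 1 therefore applies, with $k_1=L+r-1+m_1$ and $k_j=m_j$ for $j\ge2$. The $\rho_j$ are nondecreasing and at most $L$, and $z_j\le z_1$. Thus $\sum_jz_j(\rho_j-\rho_{j-1})\le z_1L$, and (5) gives
$$z_1(r-1)+\sum_jz_jm_j\le(r-1)(L+z_1).$$
So $\sum_jz_jm_j\le L(r-1)$. Together with (9), this contradicts (7).

Now let $T=\lceil\sqrt{\gamma_tL(r-1)}\rceil$. For finite $t$, divide $T$ into $t$ nearly equal parts $m_j$. Then $\sum_jm_j^2\le T(T/t+1)$, so the left side of (7) is at least
$$T^2/\gamma_t+T/2>L(r-1).$$
For $t=\infty$, use $T$ parts equal to one, for which the left side is $T(T+1)/2$. In both cases $M_t\le L+r-1+T$.

## APPENDIX D: PROOF OF THEOREM 3

Theorems 3 and 4 use an adversary that answers the measurements without fixing $X$ in advance. We may assume that a scheme respects its budget on every sequence of answers, by stopping it otherwise. The adversary aims at the following situation.

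*Lemma 3:* Let $R$ be a proper subspace of $\mathbb R^I$, and let $\alpha:R\to\mathbb R^L$ be linear with kernel $C$. Suppose that $C^\perp\subseteq\mathbb R^I$ has dimension $L$ and is sparsely spanned. Then two distinct $X\in\mathcal X$, supported on $I$, satisfy $X^T\phi=\alpha(\phi)$ for all $\phi\in R$.

*Proof:* The map $\alpha$ induces an injection of the proper subspace $R/C$ of $\mathbb R^I/C$ into $\mathbb R^L$. This extends in more than one way to an isomorphism $\mathbb R^I/C\to\mathbb R^L$. Each extension defines a matrix $X^T$ with kernel $C$, so that $\mathrm{Col}(X)=C^\perp$. □

A vector $\psi$ on which the adversary sets $\alpha(\psi)=0$ is called a *cut*.

Let $T=\lceil\sqrt{\gamma_tL(r-1)}-4r\rceil$ and $K=L+T$. If $T\le0$, the claim follows from $M_t\ge L$, which is Theorem 4 with $p=1$ and $q_1=0$. Assume $T\ge1$. From $(T+4r-2)^2\le\gamma_tL(r-1)$ and $\gamma_t\le4$, we obtain
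$$T+T^2/\gamma_t\le(L-2T)(r-1).\tag{10}$$
In particular $L>2T$. We defeat any $t$-round scheme with at most $K-1$ rows.

*Phase I: reaching rank $L-1$.* Put $N_{K-1}=K$ and $N_{i-1}=\nu(L,N_i)$, and assume $N\ge N_0$. Process the rows one at a time. After row $i$, use Lemma 2 to shrink the current index set $I$ to $N_i$ elements on which the rows seen so far form a uniform matrix. All rows are regarded as restricted to $I$.

Restricting a uniform matrix of rank less than $L$ to at least $L$ columns preserves its rank. The linear relations among the earlier rows are therefore unchanged. If the new row depends on the earlier ones, answer by linearity. Otherwise, answer with a new standard basis vector of $\mathbb R^L$. The answer map is thus injective on the row space.

If the scheme ends before the rank reaches $L-1$, shrink $I$ to $L$ elements and apply Lemma 3 with $C=\{0\}$. Otherwise, end the phase as soon as the rank is $L-1$, and shrink $I$ to $K$ elements. Let $R_0$ be the row space at that time and $W_0=R_0^\perp$. Then $\dim W_0=T+1$. Since any $L-1$ columns are independent,
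$$\text{every nonzero vector of }W_0\text{ has at most }T\text{ zero coordinates in }I.\tag{11}$$

*Phase II: making $T$ cuts.* The remaining rows arrive in at most $t$ batches, namely the rest of the current round and the later rounds. Add rows to the last batch so that the final rank is $K-1$. Let $R_j$ be the row space after batch $j$, and put
$$W_j=R_j^\perp,\qquad d_j=\dim W_j,\qquad m_j=d_{j-1}-d_j.$$
Then $\sum_jm_j=T$ and $d_j=1+\sum_{i>j}m_i$. Whatever the batch sizes turn out to be, the Cauchy–Schwarz inequality and (10) give
$$\sum_jm_jd_j=T+\tfrac12\Big(T^2-\sum_jm_j^2\Big)\le T+T^2/\gamma_t\le(L-2T)(r-1).\tag{12}$$

Divide $I$ into $2T$ *reserve* coordinates and $L-T$ *pivot* coordinates. In batch $j$ the adversary makes $m_j$ cuts, each using one new reserve coordinate and $d_j$ pivots. A pivot is *available* if it has been used fewer than $r-1$ times. By (12), fewer than $L-2T$ pivots are unavailable before any cut. So more than $T$ are available.

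Let $R\subsetneq R_j$ be the span of $R_{j-1}$ and the cuts already made. The next cut is constructed as follows.

By (11), $W_j$ projects injectively onto the available pivots. Choose a set $B$ of $d_j$ available pivots onto which it projects bijectively. Since $\dim R^\perp>d_j$, some nonzero $w\in R^\perp\subseteq W_0$ vanishes on $B$. More than $T$ reserve coordinates are unused, so by (11) one of them, say $i$, has $w_i\ne0$.

By the choice of $B$, there is a vector $\psi\perp W_j$ supported on $B\cup\{i\}$ with $\psi_i=1$. Then $\psi\in R_j$. Also $\psi\notin R$, because $\langle\psi,w\rangle=w_i\ne0$. Set $\alpha(\psi)=0$, and write $i(\psi)=i$. After $m_j$ cuts, $\alpha$ is defined on all of $R_j$, and it supplies the answers to the batch.

*The final position.* The final row space is $R_0\oplus C$, where $C$ is spanned by the $T$ cuts, and $\mathrm{Ker}(\alpha)=C$. Write $e_k$ for the standard basis vectors. The space $C^\perp$ has the basis
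$$e_k-\sum_\psi\psi_k\,e_{i(\psi)},$$
where $k$ runs over the $L$ coordinates of $I$ other than the $i(\psi)$. Each such $k$ occurs in at most $r-1$ cuts, so these vectors are $r$-sparse. By Lemma 3 the scheme fails. Hence $M_t\ge K$.

## APPENDIX E: PROOF OF THEOREM 4

Decreasing the $q_a$ preserves (8), so assume $K=L+\sum_aq_a\le N$. By (8), we can partition $[K]$ into blocks $B_1,\dots,B_p$ with
$$|B_a|\ge1+q_1+\dots+q_a.$$
Consider a scheme with at most $K-1$ rows, and restrict the rows to $[K]$. After the scheme ends, append rows until the rank is $K-1$. Rows that depend on earlier rows are answered by linearity.

Suppose a row enlarges the row space from $R$ to $R'$. Say that block $a$ *jumps* if $R'\cap\mathbb R^{B_a}\ne R\cap\mathbb R^{B_a}$. Among the jumping blocks $a$ that have received fewer than $q_a$ cuts, choose the first, and give it a cut $\psi\in(R'\cap\mathbb R^{B_a})\setminus R$. If there is no such block, answer the row with a new standard basis vector of $\mathbb R^L$.

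Which steps are cuts depends only on the sequence of rows. We claim that along any sequence reaching rank $K-1$, block $a$ receives exactly $q_a$ cuts. The dimension of $R\cap\mathbb R^{B_a}$ grows by at most one per step and ends at $|B_a|-1$ or more. So block $a$ jumps at least $q_1+\dots+q_a$ times. If it ended with fewer than $q_a$ cuts, each of these jumps would have given a cut to one of the blocks $1,\dots,a$. But those blocks would hold fewer than $q_1+\dots+q_a$ cuts in total, a contradiction.

There are thus $K-L$ cuts and $L-1$ other steps that increase the rank. Every partial sequence extends to rank $K-1$, so the adversary never runs out of standard basis vectors.

The kernel $C$ of the answer map is spanned by the cuts. Hence $C^\perp$ is a direct sum of subspaces of codimension $q_a$ in $\mathbb R^{B_a}$. By Gaussian elimination, each summand has a basis of $(q_a+1)$-sparse vectors. Lemma 3 now shows that the scheme fails.

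For the last statement, put $q=r-1$, $p=\lfloor\sqrt{2L/q}-\frac12\rfloor$ and all $q_a=q$. If $p\ge1$, the left side of (8) is
$$p+\tfrac12qp(p-1)\le\tfrac12q\big(p+\tfrac12\big)^2\le L,$$
and $pq\ge\sqrt{2Lq}-\frac32q$. If $p\le0$, the claimed bound is at most $L$, and one block with $q_1=0$ proves it.

## APPENDIX F: PROOF OF THEOREM 5

*Upper bounds.* First measure with an $r\times N$ matrix $\Phi_1$ in which any $r$ columns are independent. Every source then lies in one of the known subspaces
$$\{s\in\mathbb R^B:\Phi_1s\in\mathrm{Col}(Y_1)\},\qquad|B|=r,$$
each of dimension at most $L$. Applying Theorem 2 to their union, two more rounds need at most $4L$ rows. Hence $M_3\le r+4L$.

Alternatively, the difference of two solutions has its columns in a sum of $2L$ of these subspaces. A second round of $2L^2$ generic rows is injective on all such sums, so $M_2\le r+2L^2$. Theorem 2 also gives $M_2\le r+3\sqrt{Lr}$.

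*Lower bounds.* Theorem 4 with $(q_1,q_2)=(L-2,r-1)$ gives $M_\infty\ge r+2L-3$.

For two rounds, put $h=\lfloor L/2\rfloor$, $x=\min\{L/2,\sqrt{r/L}\}$, $p=\lfloor x\rfloor$ and $c=(p-1)h-1$. Then
$$3\le p\le h,\qquad pc\le r/2\le r-2L.\tag{13}$$
Also $c+1\ge(x/2)(3L/7)\ge\mu/10$. It therefore suffices to defeat a scheme with $r+c$ rows. Let its first matrix $\Phi_1$ have $r+c_1$ rows, where $c_1\le c$ may be negative.

Take $r$-dimensional coordinate subspaces $F_1,\dots,F_p$ with disjoint supports, and let $k=\sum_a\dim(F_a\cap\mathrm{Ker}\,\Phi_1)$. Then $k\ge-c_1$. Counting codimensions, the space $W=\bigcap_a\Phi_1F_a$ satisfies
$$\dim W\ge r-(p-1)c_1-k.$$
Choose $V\subseteq W$ of dimension $v=\min\{h,\dim W\}$. Put $D_a=F_a\cap\Phi_1^{-1}(V)$ and $D=\bigoplus_aD_a$. We claim that
$$\dim D=pv+k\ge L,\qquad\dim(D\cap\mathrm{Ker}\,\Phi_1)=(p-1)v+k>c-c_1.\tag{14}$$
If $v=h$, this follows from $p\ge3$ and $k\ge-c_1$. If $v<h$, then $k>r-(p-1)c_1-h$. By (13) and $c_1\le c$, this implies $k\ge L$ and $k+c_1>c$.

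Answer the first round with any $Y_1$ whose column space is $V$. The second round has at most $c-c_1$ rows. By (14), some nonzero $w\in D$ is annihilated by both rounds.

Take the $p$ components of $w$ in the $D_a$, together with $v$ vectors of $D_1$ whose images span $V$. These are at most $2h\le L$ sparse vectors. Extend their span by vectors of the $D_a$ to an $L$-dimensional space $U$. Since $\Phi_1U=V$, the space $U$ has a basis matrix $X\in\mathcal X$ with $\Phi_1X=Y_1$. Adding a small multiple of $w\in U$ to one column gives another element of $\mathcal X$ with the same observations.

## APPENDIX G: PROOF OF THEOREM 6

We use three known facts.

- The singular values of an $M\times n$ matrix with independent $\mathcal N(0,1/M)$ entries satisfy $\sigma_{\max}\le1+\sqrt{n/M}+u$ and, for $M\ge n$, $\sigma_{\min}\ge1-\sqrt{n/M}-u$. Each bound fails with probability at most $e^{-Mu^2/2}$ [15].
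- Such a matrix is at Frobenius distance at least $u$ from a given set of probability at least $1/2$ with probability at most $e^{-Mu^2/2}$ [15].
- By Warren's theorem [16], in the form given in [17], $q\ge v$ polynomials of degree at most $d$ in $v$ real variables have at most $(8edq/v)^v$ sign patterns in $\{-,0,+\}^q$.

*Step 1.* Let $n=\min\{4L,N\}$. We show that, with the stated probability:

> (P) On every sparsely spanned subspace of dimension at most $n$, the matrix $\Phi$ has fewer than $\ell$ singular values below $1/4$.

By adding coordinate vectors and using interlacing, it suffices to treat dimension $n$.

Fix a subspace with orthonormal basis matrix $Q$. For large $c_0$, we have $\sigma_{\min}(\Phi Q)\ge3/4$ with probability at least $1/2$. The vector of singular values is 1-Lipschitz in the Frobenius norm. A matrix with $\ell$ singular values at most $1/2$ is therefore at distance at least $\sqrt\ell/4$ from this event, which has probability at most $e^{-M\ell/32}$.

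Next we build a net that also covers ill-conditioned bases. Fix supports of size $r$ for the columns of a full-rank $H\in\mathbb R^{N\times n}$, in one of at most $N^{nr}$ ways. Let $P=H(H^TH)^{-1}H^T$ and $\delta=1/(12N^2)$. The functions
$$\det(H^TH)\,(P_{ab}-g),\qquad a,b\in[N],\quad g\in\delta\mathbb Z\cap[-1,1],$$
are at most $25N^4$ polynomials of degree at most $2n$ in $nr$ variables. Two projectors with the same sign pattern differ by at most $\delta$ in each entry, and so by at most $1/(12N)$ in spectral norm. Choosing one projector for each pattern gives a net of size $N^{O(nr)}$.

For large $c_0$, a union bound shows that $\Phi$ has fewer than $\ell$ singular values at most $1/2$ on every subspace of the net, except with probability $e^{-M/64}$. Also $\|\Phi\|\le3\sqrt N$, except with probability $e^{-M/2}$. Replacing $P$ by its representative then changes the singular values of $\Phi P$ by at most $1/4$. This proves (P).

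*Step 2.* Apply (P) to $\mathrm{Col}(X)+\mathrm{Col}(X')$. Let $P_0$ project onto the span of the right singular vectors whose singular values are below $1/4$. Then $P_0(X-X')$ has rank less than $\ell$, and
$$\|(I-P_0)(X-X')\|_F\le4\|\Phi(X-X')\|_F.$$
This is part 1.

*Step 3.* We prove that (6) can be satisfied. If $N<4L$, take $E=\mathbb R^N$. Otherwise $n=4L$. Let $\Pi$ project onto $\mathrm{Col}(Y_1)^\perp$, and let $P$ project onto any sparsely spanned subspace of dimension $n$. By (P), $\Phi P$ has at least $3L$ singular values that are at least $1/4$. The matrix $\Pi\Phi P$ differs from it by rank at most $L$, so it has at least $2L$ such values. Therefore
$$\|\Pi\Phi P\|_*\ge n/8.\tag{15}$$

We use the maximum-volume choice familiar from Auerbach bases and barycentric spanners [18]. For $b>0$, the set
$$\mathcal C_b=\{s\in\Sigma:\|\Pi\Phi s\|_2\le1,\ \|s\|_2\le b\}$$
is compact and spans $\mathbb R^N$. Choose $H=[h_1,\dots,h_n]$ with columns in $\mathcal C_b$ to maximize $\det(H^TH)$, which is then positive. Let $F_i$ be the span of the columns other than $h_i$, and let $\tau_i=\mathrm{dist}(h_i,F_i)$. By maximality, every $s\in\mathcal C_b$ satisfies $\mathrm{dist}(s,F_i)\le\tau_i$.

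The $i$th row of the pseudoinverse $H^+$ has norm $1/\tau_i$. Applying (15) with $P=HH^+$ gives
$$n/8\le\|\Pi\Phi H\|_F\,\|H^+\|_F\le n/\min_i\tau_i.$$
So all of $\mathcal C_b$ is within distance 8 of some subspace of dimension $n-1$. Let $b\to\infty$ along a sequence for which these subspaces converge to a subspace $E$. Then $\mathrm{dist}(s,E)\le8$ for all $s\in\Sigma$ with $\|\Pi\Phi s\|_2\le1$. Homogeneity gives (6).

*Step 4.* Since $\Pi Y_1=0$, we have $\Pi\Phi S=-\Pi\Delta_1A^{-1}$. Let $Q$ be the basis matrix of $E$ in Table 2. Applying (6) to each column of $S$ yields
$$\|(I-QQ^T)X\|_F\le\|A\|\,\|(I-QQ^T)S\|_F\le8\kappa(A)\|\Delta_1\|_F.$$
Finally, $\hat X-X=Q\Delta_2-(I-QQ^T)X$, which proves part 2.
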